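# Interactions Detection from Two Moment Matrices: Exact Thresholds in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse principal Hessian estimator of Tang, Fang and Dong uses the data only through the sample covariance matrix $S$ and a response-weighted covariance matrix $Q$. We determine how much better any method can do with these two matrices. We consider $n$ observations of $p$ independent standard normal variables, with purely pairwise interactions of total variance at most $R^2$ and Gaussian noise of fixed variance $\sigma^2>0$. The number of interactions is at most $q$, where $q\to\infty$, $q=p^{o(1)}$ and $q^2\log p+\log^5p=o(n)$. If $n\le p$, the minimax threshold for detecting the interactions is $2\sigma\sqrt{\log p/n}$, and it is attained in polynomial time. If $n-p\to\infty$, however slowly, the threshold is $2\sqrt{(\sigma^2+R^2)\log p/n}$, and the sparse principal Hessian estimator attains it. The minimax $\ell_1$ error has the same jump. A vanishing fraction of additional observations therefore makes the two matrices less informative by a constant factor.

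## 1 Introduction

Detecting interactions among $p$ explanatory variables requires a search over $p(p-1)/2$ products. Many methods shorten the search by assuming a hierarchy between main effects and interactions; see, for example, Bien et al. (2013) and Hao et al. (2018). Without a hierarchy, one may apply the lasso to all the products, which requires a very large design matrix.

Tang, Fang and Dong (2019) propose an alternative based on the principal Hessian matrix of Li (1992). They reduce the sample to two $p\times p$ matrices, $S$ and $Q$, and minimize a penalized quadratic loss. With $q$ interactions, they obtain an $\ell_1$ error of order $q\sqrt{\log p/n}$, and selection consistency under further conditions. Wang et al. (2019) study the same loss with centered variables.

The order of this error does not show whether the reduction has a cost. With the full data, minimax errors for sparse interactions are governed by the noise variance (Ye and Yang, 2018). The fluctuations of $Q$ are governed by the variance of the response, which can be much larger. The closest lower bound that we know is due to Li, Cai and Li (2022). For linear regression, they show that the response variance enters the minimax rate when the covariance matrix comes from a *different* sample. When the linear summaries come from the same sample, they are sufficient for the coefficients. Our $S$ and $Q$ come from the same sample, so a nonlinear use of $S$ might cancel the excess fluctuations of $Q$.

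In this paper, we determine when this cancellation is possible. We work in the standard Gaussian model (1), with fixed positive noise and the growth conditions of Section 4.2.

- If $n\le p$, the two matrices attain the full-data threshold, whose constant is $2\sigma$.
- If $n-p\to\infty$, the minimax constant is $2\sqrt{\sigma^2+R^2}$. The estimator of Tang et al. attains it, so no other loss, penalty or algorithm based on $S$ and $Q$ can improve its worst-case constant.
- The loss is not confined to a least favorable example. When $n-p\to\infty$, any fixed set of strong interactions hides a weak one at least as well as independent noise with the same distribution would, *even if the strong interactions are known*. The resulting threshold is exact when also $n-p\le n/\log^8n$.

The lower bounds come from an explicit family of motions of the sample that preserve $S$, $Q$ and all the responses.

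Section 2 describes the model, and Section 3 gives two procedures based on $S$ and $Q$. Section 4 states the results, and the Appendix contains the proofs.

## 2 Methods

### 2.1 Principal Hessian Matrix

We observe $n$ independent copies $(y_i,x_i)$ of $(Y,X)$, where
$$
Y=\sum_{j<l}\beta_{jl}X_jX_l+\sigma\epsilon,\qquad (X,\epsilon)\sim N(0,I_{p+1}). \tag{1}
$$
The principal Hessian matrix $\Psi$ has zero diagonal and entries $\psi_{jl}=\psi_{lj}=\beta_{jl}$ for $j<l$. We write $\mathbb X$ for the $n\times p$ design matrix, $D=\operatorname{diag}(y_1,\dots,y_n)$, and
$$
r_n=\sqrt{\log p/n}.
$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is the Euclidean norm.

### 2.2 Sparse Estimation from Two Matrices

Let
$$
S=\frac1n\sum_ix_ix_i^T,\qquad Q=\frac1n\sum_i(y_i-\bar y)x_ix_i^T .
$$
The estimator of Tang et al. is
$$
\widehat\Psi\in\arg\min_{A\in\mathbb R^{p\times p}}\big\{\operatorname{tr}(A^TSAS)/2-\operatorname{tr}(AQ)+\lambda\|A\|_1\big\}, \tag{2}
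$$
and its upper triangle estimates $\beta$. A minimizer exists because, up to a constant, the loss equals $\|\mathbb XA\mathbb X^T/n-D+\bar yI\|_F^2/2$.

Our lower bounds also give the statistician all the responses. They apply to every function of
$$
\mathcal T=(y_1,\dots,y_n,S,Q).
$$
This includes the weighted versions of (2) suggested by Tang et al., with any weights and tuning parameter computed from $\mathcal T$. It does not include procedures that use further summaries, such as $\bar x$ or the matrices of separate cross-validation folds.

## 3 Algorithm

### 3.1 Recovering the Sample When $n\le p$

The first procedure uses Jennrich's simultaneous diagonalization; see Leurgans et al. (1993).

**Algorithm 1.**

1. Find $F\in\mathbb R^{n\times p}$ with $F^TF=nS$, and let $F^+$ be its pseudo-inverse.
2. Compute the eigenvalues $d_i$ and orthonormal eigenvectors $o_i$ of $n(F^+)^TQF^+$.
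3. Set $\tilde x_i=F^To_i$ and $v_i=(\tilde x_{ij}\tilde x_{il})_{j<l}$.
4. Return a minimizer of $(2n)^{-1}\sum_i\{d_i-(v_i-\bar v)^Tb\}^2+\lambda\|b\|_1$.

**Proposition 1.** *Under (1) with $n\le p$, almost surely $(d_i,\tilde x_i)=(y_i-\bar y,\pm x_i)$ for all $i$, after reordering. Hence Algorithm 1 returns the all-pairs lasso of the original data, with an unpenalized intercept.*

### 3.2 Transforming the Response When $n>p$

For a smooth, compactly supported function $\tau$, define
$$
Q_\tau=S^{1/2}\,\tau(S^{-1/2}QS^{-1/2})\,S^{1/2}, \tag{3}
$$
where $\tau$ acts on eigenvalues. When $n-p$ is small relative to $n$, we use $Q_\tau$ as a substitute for $n^{-1}\sum_i\tau(y_i)x_ix_i^T$. Transforming the response is a familiar device in spectral methods; see Mondelli and Montanari (2019). Formula (3) carries it out without the individual observations.

## 4 Theoretical Analysis

### 4.1 Non-asymptotic Results

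The first lemma covers both (2) and Algorithm 1. It is a coherence argument of the type used by Lounici (2008).

**Lemma 1.** *Let $H$ be positive semidefinite with $\|H-I\|_\infty\le\nu$. Let $b^*$ have at most $s$ nonzero entries, and put $W=g-Hb^*$. Suppose that $\|W\|_\infty\le(1-\gamma)\lambda$ and $\rho:=8s\nu/\gamma<\gamma$, where $\lambda>0$ and $0<\gamma<1$. Then every minimizer $\hat b$ of $b^THb/2-g^Tb+\lambda\|b\|_1$ satisfies*
$$
\operatorname{supp}(\hat b)\subseteq\operatorname{supp}(b^*),\qquad |\hat b_j-b_j^*|\le(1+\rho)\lambda+|W_j| .
$$

The second lemma is the basis of the lower bounds. Hold the responses fixed, and let $\partial_{ij}$ be the vector field on design matrices that rotates observations $i$ and $j$:
$$
\partial_{ij}x_i=x_j,\qquad \partial_{ij}x_j=-x_i,\qquad \partial_{ij}x_l=0\quad(l\ne i,j).
$$
These pair rotations, familiar from Kac (1956), have zero divergence. They preserve $S$ but change $Q$.

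Now suppose that $m=n-p\ge1$. Let $\Pi$ be the orthogonal projection onto $\ker\mathbb X^T$, and put
$$
P=\frac nm\Pi,\qquad h_{ilj}=\frac{y_l-y_i}{y_j-y_i}.
$$

**Lemma 2.** *Suppose that $\mathbb X$ has rank $p<n$ and the responses are distinct. For $i\ne l$, define*
$$
L_{il}=\sum_{j\ne i}h_{ilj}\,(P_{ii}P_{jl}-P_{il}P_{ij})\,\partial_{ij}. \tag{4}
$$
*Then $L_{il}S=0$, $L_{il}Q=0$, and*
$$
\operatorname{div}L_{il}=\sum_{j\ne i,l}h_{ilj}\,(P_{ij}P_{jl}-P_{il}P_{jj}). \tag{5}
$$

The role of $m$ is visible in (4). Typically $P_{ii}\approx1$, while the off-diagonal entries have size $m^{-1/2}$. If $y_i$ and $y_l$ are neighbors, $L_{il}$ is then close to $\partial_{il}$, with an error controlled by $m$ rather than by $m/n$. Observations with neighboring responses can thus be mixed without changing $\mathcal T$.

### 4.2 Asymptotic Results

**Condition 1.** The noise level $\sigma>0$ is fixed, $n,p\to\infty$, and $\log^5p=o(n)$.

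**Condition 2.** The sparsity $q\ge1$ satisfies $\log q=o(\log p)$ and $q^2\log p=o(n)$.

Fix $k$ and a polynomial $f$ of degree at most two in $a=(X_1,\dots,X_k)^T$. Let $\pi$ be the density of $f(a)+\sigma\epsilon$, and let
$$
\mathcal I_f=\int(\pi')^2/\pi
$$
be its Fisher information for location. The score $-\pi'/\pi$ is the conditional mean of $\epsilon/\sigma$ given $f(a)+\sigma\epsilon$. Hence $\mathcal I_f<\sigma^{-2}$ unless $f$ is constant.

Fix $c>0$. Let $g$ be $cr_n$ times a sum of at most $q$ products of disjoint pairs from $X_{k+3},\dots,X_p$; we allow $g=0$. Write $\mathbb P_t$ for the law of the sample when
$$
Y=f(a)+g(X)+tX_{k+1}X_{k+2}+\sigma\epsilon,\qquad (X,\epsilon)\sim N(0,I_{p+1}). \tag{6}
$$

**Proposition 2.** *Assume Conditions 1 and 2, and $n-p\to\infty$. Fix $\alpha>c^2\mathcal I_f/2$. Then $\mathbb P_{cr_n}(B)\to0$, uniformly over the events $B$ that are determined by $\mathcal T$ and satisfy $\mathbb P_0(B)\le p^{-\alpha}$.*

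We first apply this result to one weak interaction in the presence of known strong ones.

**Theorem 1.** *Assume Condition 1. Let $f(a)=\sum_{j<l\le k}\beta_{jl}X_jX_l$ be fixed and known. Consider model (1) with*
$$
Y=f(a)+cr_nX_jX_l+\sigma\epsilon,
$$
*where the pair $k<j<l\le p$ is unknown and uniformly distributed.*

*(a) Suppose that $n\le p$. If $c>2\sigma$, Algorithm 1 with a suitable $\lambda$ identifies the pair with probability tending to one. If $c<2\sigma$, every method succeeds with probability tending to zero, even with the full data.*

*(b) Suppose that $n-p\to\infty$. If $c<2/\sqrt{\mathcal I_f}$, every method based on $\mathcal T$ succeeds with probability tending to zero.*

*(c) Suppose that $0<n-p\le n/\log^8n$. If $c>2/\sqrt{\mathcal I_f}$, then for a suitable fixed $\tau$, maximizing $(Q_\tau)_{jl}$ over $k<j<l$ identifies the pair with probability tending to one.*

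We next let all the coefficients be unknown. Fix $R>0$, and define
$$
\mathcal B=\{\beta:\|\beta\|_0\le q,\ |\beta|\le R\},\qquad
\mathcal B(c)=\{\beta\in\mathcal B:\ |\beta_{jl}|\ge cr_n\text{ whenever }\beta_{jl}\ne0\}.
$$
We measure an estimator by the two error probabilities
$$
\sup_{\beta\in\mathcal B}\mathbb P_\beta\big(\|\hat\beta-\beta\|_1>cqr_n\big),\qquad
\sup_{\beta\in\mathcal B(c)}\mathbb P_\beta\big(\operatorname{supp}\hat\beta\ne\operatorname{supp}\beta\big). \tag{7}
$$

**Theorem 2.** *Assume model (1), Conditions 1 and 2, and $q\to\infty$. Consider either of the two regimes in*
$$
c^*=\begin{cases}2\sigma,& n\le p,\\[2pt] 2\sqrt{\sigma^2+R^2},& n-p\to\infty.\end{cases}
$$

*(a) If $0<c<c^*$, both quantities in (7) tend to one for every estimator based on $\mathcal T$.*

*(b) If $c>c^*$, take $\lambda=c'r_n$ with $c^*<c'<c$. Then both quantities tend to zero for Algorithm 1 in the first regime, and for estimator (2) in the second.*

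For example, when $R^2=3\sigma^2$, passing from $n=p$ to $n=p+\lceil\log\log p\rceil$ asymptotically doubles the threshold. More generally, suppose that $n-p\to\infty$ and $\limsup n/p<1+R^2/\sigma^2$. Then it is strictly better to discard $n-p$ observations before forming $S$ and $Q$.

The loss is caused by the reduction alone. The proof shows that the lasso on the original data attains $2\sigma$ in both regimes.

We do not determine the threshold when $n-p$ is positive and bounded. The exact constants also rely on the standard Gaussian design and on $\sigma>0$ being fixed. The minimax lower bounds remain valid for any larger model, such as one with main effects or an unknown covariance matrix.

## Appendix

An event is called *negligible* if its probability is $O(n^{-A})$ for every fixed $A$. Constants $C$ may change from line to line.

### A.1 Proofs of Proposition 1 and Lemmas 1 and 2

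**Proof of Proposition 1.** Almost surely, $\mathbb X$ has rank $n$ and the responses are distinct. Since $F^TF=\mathbb X^T\mathbb X$, we have $\mathbb X=OF$ for an orthogonal $O$, and $FF^+=I_n$. The matrix in Step 2 is therefore $O^T(D-\bar yI)O$. Its unit eigenvectors are the rows of $O$, up to sign. ∎

**Proof of Lemma 1.** Let $e=\hat b-b^*$ and $\mathcal U=\operatorname{supp}(b^*)$. Comparing objective values gives
$$
0\le W^Te+\lambda(\|e_{\mathcal U}\|_1-\|e_{\mathcal U^c}\|_1)\le\lambda(2\|e_{\mathcal U}\|_1-\gamma\|e\|_1).
$$
Thus $\|(H-I)e\|_\infty\le\nu\|e\|_1\le\rho\|e\|_\infty/4$. The optimality condition is
$$
e+\lambda\xi=W-(H-I)e,
$$
where $\xi$ is a subgradient of $\|\cdot\|_1$ at $\hat b$. It follows that $\|e\|_\infty\le4\lambda$ and $\|(H-I)e\|_\infty\le\rho\lambda$, which gives the stated bound. If $j\notin\mathcal U$ and $e_j\ne0$, coordinate $j$ exceeds $\lambda$ in absolute value on the left, but not on the right. This is a contradiction. ∎

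**Proof of Lemma 2.** Each $\partial_{ij}$ annihilates $S$, and
$$
n\,\partial_{ij}Q=(y_i-y_j)(x_ix_j^T+x_jx_i^T).
$$
The vector with entries $v_j=P_{ii}P_{jl}-P_{il}P_{ij}$ satisfies $v_i=0$ and $\mathbb X^Tv=0$. Therefore
$$
nL_{il}Q=(y_i-y_l)\{x_i(\mathbb X^Tv)^T+(\mathbb X^Tv)x_i^T\}=0 .
$$
The rotation $\mathbb X\mapsto O\mathbb X$ sends $P$ to $OPO^T$. For distinct $i,j,l$, this gives
$$
\partial_{ij}P_{ii}=2P_{ij},\quad \partial_{ij}P_{jl}=-P_{il},\quad \partial_{ij}P_{il}=P_{jl},\quad \partial_{ij}P_{ij}=P_{jj}-P_{ii}.
$$
Hence $\partial_{ij}v_j=P_{ij}P_{jl}-P_{il}P_{jj}$. For $j=l$, the determinant $v_l=P_{ii}P_{ll}-P_{il}^2$ is invariant under the rotation. Summing over $j$ proves (5). ∎

### A.2 Three Probability Bounds

**Lemma 3.** *Assume Condition 1. Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with variance at most $v$ and $\mathbb P(|\xi_i|>x)\le Ce^{-\sqrt x/C}$. For fixed $v'>v$ and $A>0$, and all large $n$,*
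$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|>x\sqrt n\Big)\le2e^{-x^2/(2v')}+(np)^{-A},\qquad 0\le x\le A\sqrt{\log(np)} .
$$
*In particular, the largest absolute value among $p^{\kappa+o(1)}$ such sample means is at most $\{\sqrt{2\kappa v}+o_P(1)\}r_n$.*

*Proof.* Truncate at a large multiple of $\log^2(np)$. The probability that any summand changes is at most $(np)^{-A}$, and each mean changes by $o(1/n)$. Now apply Bernstein's inequality, using $x\log^2(np)/\sqrt n\to0$. A union bound gives the last claim. ∎

By hypercontractivity, the tail condition holds for Gaussian polynomials of degree at most four with bounded second moment.

**Lemma 4.** *Let $\mathbb X$ be standard Gaussian with $3n/4\le p<n$. Let $u$ be a function of $\Pi$, of at most $n/4$ specified columns, and of variables independent of $\mathbb X$. For any other column $z$,*
$$
\mathbb P\big(|u^Tz|>x|u|,\ |z|^2\le2n\big)\le4e^{-x^2/32}.
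$$

*Proof.* Condition on the arguments of $u$, and let $\mathcal F$ be the span of the specified columns. The projection of $z$ onto $\mathcal F$ is standard Gaussian in $\mathcal F$. The remaining component has a rotation invariant law in $\ker\Pi\cap\mathcal F^\perp$, which has dimension at least $n/2$. Apply the Gaussian tail bound to the first component. For the second, use $\mathbb P(|\omega_1|>s)\le2e^{-ds^2/2}$ for a uniform unit vector $\omega\in\mathbb R^d$. ∎

The third bound is a change of measure. In (6), let $z,z'$ be columns $k+1$ and $k+2$, and put $w_i=z_iz_i'$. Then
$$
\Lambda_t:=\log\frac{d\mathbb P_t}{d\mathbb P_0}=\frac1{\sigma^2}\sum_i\Big[t\{y_i-f(a_i)-g(x_i)\}w_i-\frac{t^2w_i^2}2\Big].
$$
The event $\{|w|^2>2n\}$ is negligible under every $\mathbb P_t$. Since $\mathbb E_0(e^{2\Lambda_t}\mid\mathbb X)=e^{t^2|w|^2/\sigma^2}$, the Cauchy–Schwarz inequality gives
$$
\mathbb P_t(E,\ |w|^2\le2n)\le p^{c^2/\sigma^2}\,\mathbb P_0(E)^{1/2},\qquad 0\le t\le cr_n. \tag{8}
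$$
When $p\le n$, an event that is negligible under $\mathbb P_0$ is thus negligible under $\mathbb P_t$, uniformly over these $t$.

### A.3 Proof of Proposition 2

For a vector field $Z$ acting on $\mathbb X$ at fixed $y$, write
$$
\operatorname{div}_tZ=\operatorname{div}Z+Z\log p_t,
$$
where $p_t$ is the density of the sample. If $Z$ preserves $\mathcal T$, we may subtract $\operatorname{div}_tZ$ from the score without changing its conditional mean given $\mathcal T$. Such representations of scores by integration by parts are standard in Malliavin calculus; see Gobet (2001). We first find an ideal field that reduces the score, and then approximate it by the fields (4).

We choose a function $\chi$, small constants $\delta$ and $\eta$, and large constants $K,T,m$, in that order. Then we let $n\to\infty$. Since $n-p\to\infty$, we may append independent Gaussian columns until $\ker\mathbb X^T$ has dimension exactly $m$. The enlarged $\mathcal T$ determines the original one. The symbol $p$ keeps its original meaning in $r_n$, $\log p$ and powers of $p$. Note that $q=n^{o(1)}$.

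**Step 1: the ideal field.** Let $\varrho(a,\omega)$ be the joint density of $a$ and $\omega=f(a)+\sigma\epsilon$. For $\chi\in C_c^\infty(\mathbb R^{k+1};\mathbb R^k)$, put
$$
s_\chi=\epsilon/\sigma-\operatorname{div}_a(\varrho\chi)/\varrho .
$$
The density $\varrho$ is smooth and positive. A function in $L^2(\varrho)$ is therefore orthogonal to all the divergence terms exactly when its weak gradient in $a$ vanishes, that is, when it depends only on $\omega$. Consequently,
$$
\inf_\chi\mathbb Es_\chi^2=\mathbb E\{\mathbb E(\epsilon/\sigma\mid\omega)^2\}=\mathcal I_f.
$$
Choose $J>\mathcal I_f$ and $\gamma>0$ such that
$$
\sqrt\alpha-c\big(\sqrt{J/2}+\sqrt\gamma\big)>\sqrt\gamma. \tag{9}
$$
Fix $\chi$ with $\mathbb Es_\chi^2<J$, vanishing for $|\omega|>y_0$. Define
$$
\chi_i=\chi(a_i,y_i),\qquad \Xi_i=\chi_i^T\nabla_{a_i},\qquad \Xi=\sum_iw_i\Xi_i.
$$
Under $\mathbb P_t$,
$$
\partial_t\Lambda_t-\operatorname{div}_t\Xi=\sum_iw_i\Big[\frac{\epsilon_i}\sigma-\operatorname{div}_a\chi(a_i,y_i)-\chi_i^T\Big\{\frac{\epsilon_i}{\sigma}\nabla f(a_i)-a_i\Big\}\Big]. \tag{10}
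$$
The summands are i.i.d., and they are centered by integration by parts. They are bounded in absolute value by $C|w_i|(1+|\epsilon_i|)$. Their variance tends to $\mathbb Es_\chi^2$, uniformly for $0\le t\le cr_n$.

**Step 2: regular observations.** Let $N_i$ index the $K$ other responses nearest to $y_i$, and put $d_{ij}=n(y_j-y_i)$. Call $i$ *regular* if $|y_i|\le y_0$ and
$$
\max_{l\in N_i}|d_{il}|\le T,\qquad \sum_{j\ne i}d_{ij}^{-2}\le T^2,\qquad \Big|\sum_{j\ne i}d_{ij}^{-1}\Big|\le T,\qquad \sum_{j\ne i}|d_{ij}|^{-1}\le T\log n. \tag{11}
$$
Because of the Gaussian noise, the density of $Y$ is bounded and Lipschitz, and it is bounded below on compact sets. These bounds are uniform in $n$ and $t$.

Condition on $y_i\in[-y_0,y_0]$, and let $0<b<1$. The probability that some $|d_{ij}|\le b$, $j\ne i$, is at most $Cb$. For $\xi=d_{ij}^{-1}1\{|d_{ij}|>b\}$, direct integration gives
$$
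n\mathbb E\xi^2\le C/b,\qquad n|\mathbb E\xi|\le C,\qquad n\mathbb E|\xi|\le C\log(n/b).
$$
The middle bound pairs the points $y_i\pm x$ and uses the Lipschitz property. Also, the number of $j\ne i$ with $|d_{ij}|\le T$ is binomial with mean at least $T/C$.

Take $b$ small and then $T$ large. By the Markov and Chebyshev inequalities, (11) fails with conditional probability at most $\eta^2$. Let $\Omega$ be the event that at most $\eta n$ indices with $|y_i|\le y_0$ are not regular. This event depends only on $y$, and
$$
\mathbb P_t(\Omega^c)\le\eta. \tag{12}
$$

Call $(i,l,j)$ a *triple* if $i$ is regular, $l\in N_i$ and $j\ne i$. A regular response is at distance at least $1/(Tn)$ from every other response. Hence $\sum_{i\ne j,\ i\text{ regular}}|d_{ij}|^{-1}\le2T(1+\log n)$ for every $j$. Each index belongs to at most $2K$ of the sets $N_i$. Together with (11), these facts give
$$
\sum_{\text{triples containing a given index}}|h_{ilj}|\le C_{K,T}\log n. \tag{13}
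$$

**Step 3: a field that preserves $\mathcal T$.** Let $\Gamma(y)=\mathbb E(aa^T\mid\omega=y)$, which is continuous and positive definite. For regular $i$, define $\theta_{il}$, $L_i$ and $\phi_{ij}$ by
$$
\theta_{il}=K^{-1}\chi_i^T\Gamma(y_i)^{-1}a_l,\qquad L_i=\sum_{l\in N_i}\theta_{il}L_{il}=\sum_{j\ne i}\phi_{ij}\partial_{ij}.
$$
For the other $i$, set $L_i=0$ and $\phi_{ij}=0$. Put $\phi_{ii}=0$ and $L=\sum_iw_iL_i$.

By Lemma 2, $L$ annihilates smooth functions of $\mathcal T$. It is tangent to the compact orbits $\{O\mathbb X:O\in SO(n)\}$, so integration by parts on each orbit has no boundary terms. Moreover, $\operatorname{div}_tL$ has $L^2$ norm at most a fixed power of $n$, because $|P_{ij}|\le n$ and $|h_{ilj}|\le T^2$ on triples. It follows that
$$
\mathbb E_t(\operatorname{div}_tL\mid\mathcal T)=0. \tag{14}
$$

To compare $L$ with $\Xi$, let $\rho_i=\operatorname{div}_0L_i-\operatorname{div}_0\Xi_i$ and $x_i^\circ=(a_i,z_i,z_i')$. The product rule gives
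$$
\operatorname{div}_0L-\operatorname{div}_0\Xi=u^Tz',\qquad u_i=\rho_iz_i+\sum_j(\phi_{ij}+\phi_{ji})z_j, \tag{15}
$$
$$
e_i:=(L-\Xi)x_i^\circ=w_i\Big\{\sum_j\phi_{ij}x_j^\circ-(\chi_i,0,0)\Big\}-\sum_j\phi_{ji}w_jx_j^\circ. \tag{16}
$$
Let $\zeta$ denote the columns used by $g$. The Gaussian density is rotation invariant, so $\rho_i$ and $\phi_{ij}$ depend only on $(y,a,\zeta,\Pi)$.

Set $\mathcal E=|u|^2+\sum_i|e_i|^2$. In the next two steps we show that, for any $\delta>0$, all sufficiently small $\eta$, and suitable $K,T,m$,
$$
\Omega\cap\{\mathcal E>\delta n\}\ \text{ is negligible under }\mathbb P_0. \tag{17}
$$

**Step 4: reduction to an expectation.** Work under $\mathbb P_0$. Outside a negligible event, all entries of $y$ and $\zeta$ are at most $\log^2n$ in absolute value. Condition on such $(y,\zeta)$, with $y\in\Omega$.

The $a_j$ are then independent, with densities proportional to $\varrho(\cdot,y_j-g(x_j))$. Since $\pi(y)\ge e^{-y^2/\sigma^2}/C$, their conditional moments of order $s$ are at most $C_s(1+|y_j|)^s$. The columns $z,z'$ remain standard Gaussian and independent of the $a_j$.

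Put $v_{ilj}=P_{ii}P_{jl}-P_{il}P_{ij}-1\{j=l\}$. Since $h_{ill}=1$,
$$
\operatorname{div}_0(\theta_{il}L_{il})=\operatorname{div}_0(\theta_{il}\partial_{il})+\theta_{il}\operatorname{div}L_{il}+\sum_{j\ne i}h_{ilj}v_{ilj}\operatorname{div}_0(\theta_{il}\partial_{ij}). \tag{18}
$$
With $\ell_j=\nabla_a\log\varrho(a_j,y_j-g(x_j))$, we also have
$$
\operatorname{div}_0(\theta_{il}\partial_{ij})=\partial_{ij}\theta_{il}+\theta_{il}(\ell_i^Ta_j-\ell_j^Ta_i)+O(n^{-1/2+o(1)}). \tag{19}
$$
The last term comes from $\nabla g$, and its bound holds in every fixed $L^s$ norm.

By (5), (18) and (19), each coordinate of $u$ and $e$ has the following form. It consists of one term from $\Xi$, and of terms $h_{ilj}F_{ilj}$ over triples containing the index of that coordinate. Each $F_{ilj}$ is a polynomial of degree at most two in the entries of $P$ indexed by $\{i,l,j\}$. Its coefficients depend only on these three observations and grow at most polynomially.

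Given $y$ and the columns $(a,z,z',\zeta)$, the space $\ker\mathbb X^T$ is uniformly distributed in the orthogonal complement of those columns. We may realize it as the span of $V$, the projection onto that complement of an independent standard Gaussian $n\times m$ matrix $G$. Thus $P=(n/m)V(V^TV)^{-1}V^T$.

Outside a negligible event, the leverages of these $n^{o(1)}$ Gaussian columns are at most $n^{-1+o(1)}$. The entries of $V-G$ and of $V^TV/n-I$ are then at most $n^{-1/2+o(1)}$, again outside a negligible event. Hence
$$
\|P-GG^T/m\|_\infty\le n^{-1/2+o(1)}.
$$
Let $\tilde{\mathcal E}$ be obtained from $\mathcal E$ by replacing $P$ with $GG^T/m$ in the explicit formulas above. By (13), $|\mathcal E-\tilde{\mathcal E}|\le n^{1/2+o(1)}$ outside a negligible event.

Now $\tilde{\mathcal E}$ is a function of the conditionally independent rows $(a_j,z_j,z_j',G_j)$. By (13), each coordinate of $u$ and $e$ has $L^s$ norm $n^{o(1)}$, for every fixed $s$. If one row is resampled, the $L^s$ norms of the changes in all the coordinates sum to $n^{o(1)}$. By Hölder's inequality, the Doob martingale of $\tilde{\mathcal E}$ has increments of $L^s$ norm $n^{o(1)}$. Burkholder's inequality gives
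$$
\|\tilde{\mathcal E}-\mathbb E(\tilde{\mathcal E}\mid y,\zeta)\|_{L^s}\le n^{1/2+o(1)}.
$$
Since $s$ is arbitrary, (17) follows once we show that $\mathbb E(\tilde{\mathcal E}\mid y,\zeta)\le\delta n/2$.

**Step 5: the expectation.** In this step $P=GG^T/m$, expectations are conditional on $(y,\zeta)$, and constants without subscripts do not depend on $K,T,m$.

First average over $z,z'$ in (15) and (16). The vectors $w_jx_j^\circ$ are independent and centered given $(a,G)$, and $a_j$ is bounded whenever $\phi_{ji}\ne0$. Therefore
$$
\mathbb E\tilde{\mathcal E}\le C\sum_i\mathbb E\Delta_i,\qquad \Delta_i=\rho_i^2+\sum_j\phi_{ij}^2+\Big|\sum_j\phi_{ij}a_j-\chi_i\Big|^2.
$$
If $|y_i|>y_0$, then $\Delta_i=0$. For the other indices that are not regular, $\Delta_i\le C$. It remains to treat a regular $i$.

We have $\mathbb Ev_{ilj}^2\le C/m$. For fixed $i,l$, the variables $v_{ilj}$, $j\ne i$, are pairwise orthogonal. Indeed, for $j\ne l$, the variable $v_{ilj}$ is odd in $G_j$, and none of the others involves $G_j$. Thus, for any $b_j$ independent of $G$,
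$$
\mathbb E\Big|\sum_jh_{ilj}v_{ilj}b_j\Big|^2\le\frac Cm\sum_jh_{ilj}^2\,\mathbb E|b_j|^2 .
$$
The right side is at most $C_{K,T}/m$ when $b_j$ is $1$, $a_j$ or $\operatorname{div}_0(\theta_{il}\partial_{ij})$. For the terms with $|y_j|\le y_0+1$, this follows from (11). For the others, use $|h_{ilj}|\le T/n$ and $|y_j|\le\log^2n$.

In (5), the factors $P_{ij}P_{jl}-P_{il}P_{jj}$ are i.i.d. given $G_i,G_l$, and each has second moment at most $C/m$. By (11),
$$
\mathbb E(\operatorname{div}L_{il})^2\le\frac Cm\Big\{\Big(\sum_{j\ne i,l}h_{ilj}\Big)^2+\sum_{j\ne i,l}h_{ilj}^2\Big\}\le\frac{C_T}m .
$$
In view of (18), it follows that $\mathbb E\Delta_i\le2\mathbb E\Delta_i^0+C_{K,T}/m$, where $\Delta_i^0$ is defined with $\partial_{il}$ in place of $L_{il}$.

For $l\in N_i$, the $a_l$ are independent and have bounded moments. Continuity gives $\mathbb Ea_la_l^T=\Gamma+o(1)$, where $\Gamma=\Gamma(y_i)$. Integration by parts gives $\mathbb Ea_l\ell_l^T=-I$. The last two terms of $\Delta_i^0$ therefore have expectation at most $C/K+o(1)$.

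For the first term, (19) shows that $\sum_{l\in N_i}\operatorname{div}_0(\theta_{il}\partial_{il})$ equals, up to $o(1)$ in $L^2$,
$$
\frac1K\sum_{l\in N_i}\Big[\{(\nabla_a\chi_i)a_l\}^T\Gamma^{-1}a_l-\chi_i^T\Gamma^{-1}a_i+\chi_i^T\Gamma^{-1}a_l\,(\ell_i^Ta_l-\ell_l^Ta_i)\Big].
$$
Given $a_i$, the summands are independent and have bounded variance. Each has mean
$$
\operatorname{div}_a\chi_i-\chi_i^T\Gamma^{-1}a_i+\chi_i^T\ell_i+\chi_i^T\Gamma^{-1}a_i+o(1)=\operatorname{div}_0\Xi_i+o(1).
$$
Hence $\mathbb E\Delta_i^0\le C/K+o(1)$, and
$$
\mathbb E\tilde{\mathcal E}\le Cn\{\eta+K^{-1}+C_{K,T}/m+o(1)\}.
$$
Choose $\eta$ small, $K$ large, $T$ as in Step 2, and finally $m$ large. This proves (17).

**Step 6: integrating the score.** Put $\mathcal S_t=\partial_t\Lambda_t-\operatorname{div}_tL$. By (15),
$$
\mathcal S_t=(\partial_t\Lambda_t-\operatorname{div}_t\Xi)-u^Tz'-(L-\Xi)\Lambda_t. \tag{20}
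$$
We bound the three terms on $\Omega$. Their $L^2$ norms are polynomial in $n$, so negligible events may be discarded. By (8) and (17), we may assume that $\mathcal E\le\delta n$, $|w|^2\le2n$ and $|z'|^2\le2n$.

- The first term is (10), and Lemma 3 applies with $v'=J$.
- The vector $u$ depends only on $(y,a,z,\zeta,\Pi)$. By Lemma 4 and (8), the second term exceeds $x\sqrt{\delta n}$ in absolute value with probability at most $2p^{c^2/\sigma^2}e^{-x^2/64}$.
- Outside a negligible event, the gradient of $\Lambda_t$ in $(a,z,z')$ has norm at most $Ct\sqrt n\le C\sqrt{\log p}$. These coordinates contribute at most $C\sqrt{\delta n\log p}$ to the third term. The gradient in $\zeta$ has entries at most $n^{-1+o(1)}$, and $L\zeta$ has entries at most $n^{o(1)}$ by (13). These coordinates contribute $n^{o(1)}$.

Choose $\delta$ small in terms of $\gamma,\alpha,c,\sigma$ and $f$. Integrating the tail bounds gives, uniformly for $x\ge0$ and $0\le t\le cr_n$,
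$$
\mathbb E_t\Big[1_\Omega\big(\mathcal S_t/\sqrt n-x-\gamma\sqrt{\log p}\big)_+\Big]\le Ce^{-x^2/(2J)}+Cp^{-\alpha}.
$$
Let $F(t)=\mathbb P_t(B\cap\Omega)$. The event $B\cap\Omega$ is determined by $\mathcal T$, so (14) gives
$$
F'(t)=\mathbb E_t(1_{B\cap\Omega}\,\mathcal S_t)\le\sqrt n\Big\{F(t)\big(x+\gamma\sqrt{\log p}\big)+Ce^{-x^2/(2J)}+Cp^{-\alpha}\Big\}.
$$
Define $\mu(t)>0$ by $e^{-\mu^2}=(F+p^{-\alpha})/2$, and take $x=\sqrt{2J}\,\mu$. For large $p$,
$$
-2\mu\mu'\le\sqrt n\big(\sqrt{2J}\,\mu+2\gamma\sqrt{\log p}\big).
$$
As long as $\mu\ge\sqrt{\gamma\log p}$, this implies $-\mu'\le\sqrt n(\sqrt{J/2}+\sqrt\gamma)$. We have $\mu(0)\ge\sqrt{\alpha\log p}$. By (9), $\mu$ stays above $\sqrt{\gamma\log p}$ on $[0,cr_n]$. With (12),
$$
\mathbb P_{cr_n}(B)\le2p^{-\gamma}+\eta .
$$
Since $\eta$ can be arbitrarily small, the proof is complete. ∎

### A.4 Lower Bounds in Theorems 1 and 2

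We reduce to locating one signal among many, as is usual in variable selection; see Butucea et al. (2018).

Under $\mathbb P_{cr_n}$, we have $\Lambda_{cr_n}=\{c^2/(2\sigma^2)+o_P(1)\}\log p$. The conclusion of Proposition 2 therefore holds for all events of the full data, with no condition on $n-p$, if $\mathcal I_f$ is replaced by $\sigma^{-2}$. Write $\mathcal I=\sigma^{-2}$ when $n\le p$, and $\mathcal I=\mathcal I_f$ when $n-p\to\infty$.

Suppose that $c^2\mathcal I<4$, and fix $c^2\mathcal I/2<\alpha<2$. Let the weak pair be uniform among $M=p^{2-o(1)}$ candidates. For any method, the events of selecting each candidate are disjoint. At most $p^\alpha=o(M)$ of them have $\mathbb P_0$-probability above $p^{-\alpha}$. By Proposition 2, each of the others has uniformly vanishing probability when its candidate is the true pair. The average success probability tends to zero. Taking $g=0$ proves the lower bounds in Theorem 1.

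For Theorem 2, fix $c<c_1<c^*$ and take
$$
f=\frac R{\sqrt{s+1}}\sum_{j=1}^sX_{2j-1}X_{2j}.
$$
Given the even-numbered variables, $f+\sigma\epsilon$ is centered normal with variance $v_s=\sigma^2+R^2\sum_{j\le s}X_{2j}^2/(s+1)$. Convexity of Fisher information gives
$$
\mathcal I_f\le\mathbb Ev_s^{-1}\longrightarrow(\sigma^2+R^2)^{-1}\qquad(s\to\infty).
$$
In either regime, we can thus fix $s$ with $c_1^2\mathcal I<4$.

From the remaining variables, form $q-s$ disjoint groups of size $\lfloor(p-2s)/(q-s)\rfloor$. Independently in each group, give one uniformly chosen pair the coefficient $c_1r_n$. Each group has $p^{2-o(1)}$ pairs. Since $qr_n^2\to0$, the resulting $\beta$ belongs to $\mathcal B(c)$ for large $n$.

Fix a group and condition on the choices in the other groups, which define $g$. If the $\ell_1$ error within the group is less than $c_1r_n$, the true pair has the largest absolute estimate in that group. By the preceding argument, this has probability $o(1)$, uniformly over the groups. Markov's inequality gives
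$$
\|\hat\beta-\beta\|_1\ge\{1-o_P(1)\}(q-s)c_1r_n,
$$
which exceeds $cqr_n$ with probability tending to one. Exact support recovery also identifies the pair in the first group, so its probability tends to zero. The suprema in (7) are at least the corresponding averages over this prior. ∎

### A.5 Upper Bounds in Theorems 1 and 2

All estimates for the two penalized methods are uniform over $\mathcal B$. They do not require $q\to\infty$.

**The lasso.** By Proposition 1, we may use the original data. In Lemma 1, take
$$
H=\frac1n\sum_i(v_i-\bar v)(v_i-\bar v)^T,\qquad W=\frac\sigma n\sum_i\epsilon_i(v_i-\bar v).
$$
The products $X_jX_l$, $j<l$, are orthonormal. Lemma 3 gives, with $c^*=2\sigma$,
$$
\|H-I\|_\infty=O_P(r_n),\qquad \|W\|_\infty\le\{c^*+o_P(1)\}r_n,\qquad \|W_{\mathcal U}\|_\infty=o_P(r_n), \tag{21}
$$
where $\mathcal U$ is the true support.

**Estimator (2).** Take $H=S\otimes S$ and $W=Q-S\Psi S$. Lemma 3 gives $\|S-I\|_\infty=O_P(r_n)$, and hence the first part of (21). The matrices $\bar y(S-I)$ and $(S-I)\Psi(S-I)$ have entries that are uniformly $o_P(r_n)$. Up to these terms, $W_{jl}$ is the sample mean of the centered variable
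$$
\xi_{jl}=Y(X_jX_l-1\{j=l\})-X_j(\Psi X)_l-X_l(\Psi X)_j+\psi_{jl}.
$$
Put $v=\sigma^2+R^2$, and call a variable *active* if it appears in an interaction. There are four cases.

| Indices | Number, at most | Variance of $\xi_{jl}$, at most |
|---|---|---|
| Distinct, both inactive | $p^2$ | $v$ |
| Equal and inactive | $p$ | $2v$ |
| Exactly one active | $p^{1+o(1)}$ | $2v$ |
| Both active | $p^{o(1)}$ | $Cv$ |

For the third row, let $j$ be active, and write $Y=X_jU+Y'$ with $U=(\Psi X)_j$. The pair $(U,Y')$ is independent of $X_j$, and
$$
\xi_{jl}=X_l\{(X_j^2-1)U+X_jY'\}.
$$
Its variance is $2\mathbb EU^2+\mathbb EY'^2\le2v$. Applying Lemma 3 to each row proves (21) with $c^*=2\sqrt v$.

For both methods, $qr_n\to0$, so Lemma 1 applies with $\rho=o_P(1)$. With probability tending to one, no false interaction is selected, and every coefficient has error at most $\{c'+o_P(1)\}r_n$. This proves Theorem 2(b) and the upper bound in Theorem 1(a).

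**The transformed matrix.** Let $\omega=f(a)+\sigma\epsilon$. We have $\mathbb E\tau'(\omega)=-\int\tau\pi'$, and $C_c^\infty$ is dense in $L^2(\pi)$. If $c>2/\sqrt{\mathcal I_f}$, we can therefore choose $\tau\in C_c^\infty$ with
$$
c\,\mathbb E\tau'(\omega)>2\{\mathbb E\tau(\omega)^2\}^{1/2}. \tag{22}
$$
Consider first $\tilde Q=n^{-1}\mathbb X^T\tau(D)\mathbb X$. At the true pair, its entry is $\{c\,\mathbb E\tau'(\omega)+o_P(1)\}r_n$. At any other candidate pair, the summands are centered, with variance $\mathbb E\tau(\omega)^2+o(1)$. By Lemma 3 and (22), the true entry exceeds all the others by a fixed positive multiple of $r_n$, with probability tending to one.

It remains to compare $Q_\tau$ with $\tilde Q$. We have $Q_\tau-\tilde Q=n^{-1}\mathbb X^TE\,\mathbb X$, where
$$
E=\tau\{(I-\Pi)(D-\bar yI)(I-\Pi)\}-\tau(D).
$$
For symmetric matrices, $\|\tau(A)-\tau(A')\|_F\le\sup|\tau'|\,\|A-A'\|_F$. Under $\mathbb P_0$, with $g=0$, we thus have outside a negligible event
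$$
\|E\|_F\le C\big(\sqrt{n-p}\,\max_i|y_i|+\sqrt n\,|\bar y|\big)\le C\sqrt{n-p}\,\log^2n .
$$
The matrix $E$ depends only on $(y,\Pi)$. For a candidate pair of columns $z,z'$, apply Lemma 4 with $x=\log n$, first to each row of $E$ and $z$, and then to $Ez$ and $z'$. Outside a negligible event, simultaneously for all candidates,
$$
n^{-1}|z^TEz'|\le n^{-1}\|E\|_F\log^2n\le Cn^{-1/2}=o(r_n).
$$
By (8), the same holds when the weak interaction is present. This proves Theorem 1(c). ∎

## References

Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. *Annals of Statistics*, 41.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7.

Hao, N., Feng, Y. and Zhang, H. H. (2018). Model selection for high-dimensional quadratic regression via regularization. *Journal of the American Statistical Association*, 113.

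Kac, M. (1956). Foundations of kinetic theory. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 3.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, 87.

Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19.

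Tang, C. Y., Fang, E. X. and Dong, Y. (2019). High-dimensional interactions detection with sparse principal Hessian matrix. arXiv:1901.07970.

Wang, C., Jiang, B. and Zhu, L. (2019). Penalized interaction estimation for ultrahigh dimensional quadratic regression. arXiv:1901.07147.

Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.
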